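# TAME LEARNING CURVES: SINGULAR LEARNING WITHOUT ANALYTICITY OR COMPACTNESS IN FINITE-DIMENSIONAL FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singular learning theory predicts that the Bayesian generalization error decays as $\lambda/n$ and the train–test gap as $2\nu/n$. Its proofs require an analytic model on a compact parameter space, which excludes both ReLU units and Gaussian priors. We remove both requirements for *tame* models whose log-likelihoods span a finite-dimensional space. These include networks on a finite input set, such as transformers over tokens, built from ReLU, GELU, softmax, normalization and hard routing. They also include polynomial networks with Gaussian inputs. The prior may be any tame density, such as a Gaussian. The truth may be any distribution in the support of the prior or, on a finite alphabet, almost any distribution at all. We prove that the prior has a volume exponent $\lambda\in[0,\infty]$. If $\lambda$ is finite, both laws hold. If it is infinite, the learning curve is regularly varying and slower than $1/n$. For Gaussian priors and polynomially Lipschitz networks, we also find a new way for a point estimate to generalize like the posterior. When $\lambda=\infty$, or when the network can fit deterministic labels on a finite input set, the global weight-decay minimizer matches Bayes, including the leading constant. In place of resolution of singularities, we prove that integrals of nonnegative tame functions are tame up to an arbitrarily small relative error.

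## 1 INTRODUCTION

Neural networks are often not analytic, and their weights are rarely bounded. ReLU units have kinks, expert routing has jumps, and the standard prior is Gaussian. The data can also push the weights to infinity. A softmax assigns probability zero only in the limit of infinite logits, and the set of functions that a network computes need not be closed.

Singular learning theory (SLT) describes Bayesian learning by two laws (Watanabe, 2009; 2018). The excess generalization loss is $\lambda/n+o(1/n)$, and the gap between generalization and training loss is $2\nu/n+o(1/n)$. The proofs resolve the singularities of an analytic loss on a compact set, so they cover none of the situations above.

The laws are nevertheless used there. Anonymous (2026) identifies *effectively regular* regimes of linear and quadratic networks, in which maximum likelihood and Bayes share a leading error. That work uses Gaussian priors. It adopts the laws as a standing assumption and reports knowing of no published proof. It also asks whether there are mechanisms beyond the two that it finds.

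The difficulty goes beyond truncating a tail. The generalization error is the *increment* of the free energy, and even an expansion $\lambda\log n+O(1)$ does not determine the increments. One has to rule out oscillation.

We do so by keeping the central idea of Anonymous (2026), which is to pass to a finite-dimensional function space, and dropping the requirement that the prior be regular there. We ask only that the model and prior be *tame*, that is, definable in one particular o-minimal structure.

**Contributions.**

1. We determine the Bayesian learning curve of every tame model with a finite-dimensional function space, under a variance condition (Theorem 1). The condition holds at every truth in the support of the prior, and at almost every truth on a finite alphabet. Either both laws hold, or the curve is regularly varying and slower than $1/n$.
2. We prove that parametric integrals of nonnegative tame functions have tame approximations with any prescribed relative error (Theorem 2).
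3. For Gaussian priors and polynomially Lipschitz networks in this class, we show that weight decay matches Bayes throughout the slow regime, and on fittable deterministic labels over a finite input set (Theorem 3). We work out the common rate in examples. For a two-layer homogeneous classifier, $\lambda$ is an inverse margin.

Throughout, the architecture is fixed as $n\to\infty$. Non-polynomial networks with a continuum of inputs are not covered.

## 2 PRELIMINARIES

**Data, model and prior.** The observations $z_i=(x_i,y_i)$, $i\le n$, are i.i.d. with law $q$. The model is $p(y\mid x,w)$ with $w\in\mathbb R^d$, and $\varphi$ denotes both the prior density and its measure. Put
$$\ell_w(z)=-\log p(y\mid x,w),\quad L(w)=\mathbb E_q\,\ell_w,\quad L_0=\operatorname*{ess\,inf}_{w\sim\varphi}L(w),\quad K(w)=L(w)-L_0 .$$

**Losses.** Write $\langle\cdot\rangle$ for the posterior average and $p^*(y\mid x)=\langle p(y\mid x,w)\rangle$ for the predictive distribution. Its generalization and training losses are
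$$G_n=\mathbb E_q[-\log p^*(y\mid x)],\qquad T_n=-\frac1n\sum_{i=1}^n\log p^*(y_i\mid x_i).$$

**The two laws.** The statements to be proved are
$$\mathbb E[G_n]=L_0+\frac\lambda n+o(1/n),\qquad \mathbb E[G_n-T_n]=\frac{2\nu}n+o(1/n). \tag{1}$$
In the compact analytic theory, $\lambda$ is the real log canonical threshold (RLCT) and $\nu$ is the singular fluctuation.

**The population curve.** For $t>0$ let
$$Z(t)=\int e^{-tK}\,d\varphi,\qquad \kappa(t)=-\frac{Z'(t)}{Z(t)}=\frac{1}{Z(t)}\int Ke^{-tK}\,d\varphi. \tag{2}$$
A positive function $h$ is **regularly varying with index $-\alpha$** if $h(at)/h(t)\to a^{-\alpha}$ as $t\to\infty$, for every $a>0$. We write $a_n\sim b_n$ when $a_n/b_n\to1$.

**Point estimates.** For the prior $\mathcal N(0,\tau^2I)$, the **weight-decay estimator** is any measurable choice of
$$\hat w_n\in\arg\min_w\ \sum_{i=1}^n\ell_w(z_i)+\frac{|w|^2}{2\tau^2}.$$

**Tame functions.** A function is **tame** if it is definable, with real parameters, in the o-minimal structure $\mathbb R_{\mathcal G,\exp}$ of van den Dries & Speissegger (2000). Outside Appendix A, the following facts suffice.

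- Semialgebraic functions, $\exp$, $\log$ and the Gaussian distribution function are tame.
- Tameness is preserved by composition, by definition by finitely many tame cases, by differentiation, and by minimization over some of the variables.
- A tame function of one variable is eventually differentiable and monotone.

Thus ReLU, tanh, softplus, SiLU, GELU, attention, layer normalization and top-$k$ routing are tame. So are the Gaussian, Laplace and Student densities. The sine function on the whole line is not.

## 3 A RUNNING EXAMPLE: THE CUBIC NETWORK

**Model.** Let $X\sim\mathcal N(0,I_2)$ and
$$Y=a_1(b_1^\top X)^3+a_2(b_2^\top X)^3+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,1),$$
with independent $\mathcal N(0,\tau^2)$ priors on the six weights. This is the cubic analog of the quadratic network of Anonymous (2026).

**The running example.** Take the true regression function to be $x_1^2x_2$. It is a limit of networks, since
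$$\frac{(x_1+hx_2)^3-(x_1-hx_2)^3}{6h}=x_1^2x_2+\frac{h^2}{3}x_2^3. \tag{3}$$
But no finite weights compute it, a familiar phenomenon for tensors (de Silva & Lim, 2008). The set $\{K=0\}$ is empty, so there is no singularity to resolve. We will show that Bayes and weight decay both have excess loss $(c+o(1))\,n^{-8/9}$, with the same $c>0$.

## 4 THE TAMENESS PRINCIPLE

The data enter the posterior through finitely many statistics, so each posterior average is a ratio of integrals of tame functions. Tame functions cannot oscillate. If their integrals inherit that property, then rescaled posterior averages must converge.

**Theorem 1 (Tameness principle).** *Suppose*

- *(i)* (factorization) *$\ell_w=\sum_{j=1}^m\Phi_j(w)\,\psi_j$, where the fixed functions $\psi_j$ have all moments under $q$, and $\ell_w\ge-B$ for a constant $B$;*
- *(ii)* (tameness) *$\Phi$ and $\varphi$ are tame; and*
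- *(iii)* (variance condition) *some $\ell_*$ in the span of the $\psi_j$ has $\mathbb E_q\ell_*=L_0$ and, for a constant $C$ and $\varphi$-almost every $w$,*
$$\|\ell_w-\ell_*\|_{L^2(q)}\le C\big(\sqrt{K(w)}+K(w)\big).$$

*Then the volume exponent*
$$\lambda=\lim_{\epsilon\to0}\frac{\log\varphi\{K\le\epsilon\}}{\log\epsilon}$$
*exists in $[0,\infty]$, and the following hold.*

- *(a) If $\lambda<\infty$, both laws (1) hold, for some $\nu\in[0,\infty)$.*
- *(b) If $\lambda=\infty$, then $\mathbb E[G_n]-L_0\sim\kappa(n)$. Moreover $n\kappa(n)\to\infty$, and $\kappa$ is regularly varying with index $-\alpha$ for some $\alpha\in[0,1]$.*

Appendix B gives the proof. No continuity of the model and no tail bound on the prior is assumed.

Condition (i) holds for every softmax model with finitely many inputs and labels. It also holds for regression with fixed Gaussian noise and data having all moments, provided that the input set is finite or the network is polynomial.

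Condition (iii) is a form of the relatively finite variance assumption of Watanabe (2018). Here it is usually automatic.

**Proposition 1 (Admissible truths).** *Under (i), condition (iii) holds in each of the following cases.*

- *(a) The truth is in the support of the prior, meaning that $\varphi\{w:\mathbb E_x\,\mathrm{KL}(q(\cdot\mid x)\,\|\,p(\cdot\mid x,w))<\epsilon\}>0$ for all $\epsilon>0$. Then $L_0$ is the conditional entropy of the truth.*
- *(b) There are finitely many inputs and labels, $p>0$, and $q$ lies outside a Lebesgue-null subset of the distributions with a given support.*

The proof is in Appendix D. The main tool for Theorem 1 is the following result.

**Theorem 2 (Tame integration).** *Let $h:\mathbb R^k\times\mathbb R^d\to[0,\infty]$ be tame, and put $I(t)=\int h(t,w)\,dw$. For every $\eta\in(0,1)$ there is a tame $J:\mathbb R^k\to[0,\infty]$ such that*
$$(1-\eta)I(t)\le J(t)\le(1+\eta)I(t)\qquad\text{for all }t.$$

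Appendix A gives the proof. The error must be relative, because the integrals that define a posterior tend to zero.

**Remark 1.** The linear, deep linear and quadratic networks of Anonymous (2026), with Gaussian inputs and Gaussian priors, satisfy (i)–(iii) at every realizable truth and have $\lambda<\infty$. Theorem 1 therefore proves the laws (1) assumed there, in every regime, with $\lambda$ read as the volume exponent.

**Remark 2.** On an unbounded space, the volume exponent can differ from every local RLCT. Take a single input, the regression function $a\,\mathrm{GELU}(b)$, the truth zero, and $\mathcal N(0,\tau^2)$ priors. Every local RLCT equals $1/2$. But $|\mathrm{GELU}(b)|=e^{-(1+o(1))b^2/2}$ as $b\to-\infty$, which gives $\lambda=\frac12\min(1,\tau^{-2})$. Theorem 1 says that this second number governs generalization.

## 5 WEIGHT DECAY WHEN THE OPTIMUM IS AT INFINITY

The posterior responds both to the size of the weights and to the volume of weights that fit well. Weight decay responds only to size. When a better fit requires much larger weights, size dominates volume, and the two methods should agree.

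Call a map **polynomially Lipschitz** if its Lipschitz constant on the ball of radius $R$ grows at most polynomially in $R$. This holds for networks composed of polynomial maps, Lipschitz activations, softmax, and layer normalization with a positive stabilizer. Define
$$M(t)=\min_w\Big\{tK(w)+\frac{|w|^2}{2\tau^2}\Big\}. \tag{4}$$

**Theorem 3 (Weight decay matches Bayes).** *Assume (i)–(iii), with $\varphi=\mathcal N(0,\tau^2I)$ and $\Phi$ polynomially Lipschitz. Suppose that either*

- *(a) $\lambda=\infty$; or*
- *(b) there are finitely many inputs and labels, $p$ is the softmax of at least two polynomially Lipschitz logits, the true label is a function of the input, and $L_0=0$.*

*Then*
$$\mathbb E[L(\hat w_n)]-L_0\ \sim\ \mathbb E[G_n]-L_0\ \sim\ M'(n).$$

Appendix C gives the proof. Unlike effective regularity, this mechanism needs neither a smooth function class nor a regular pushforward prior. It reduces both learning curves to the deterministic problem (4).

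## 6 LEARNING CURVES OF CONCRETE NETWORKS

The proofs for this section are in Appendix D.

### 6.1 ReLU and polynomial networks

For these networks, the regime depends only on whether the best fit is attained.

**Proposition 2 (Dichotomy).** *Take the prior $\mathcal N(0,\tau^2I)$ and assume (iii). Consider either a ReLU or polynomial softmax classifier with finitely many inputs and labels and all $q(y\mid x)>0$, or a polynomial regression network with Gaussian noise and data having all moments.*

- *(a) If $L$ attains its infimum, then $\lambda<\infty$ and both laws (1) hold.*
- *(b) Otherwise there are $c>0$ and a rational $\alpha\in(0,1)$ such that*
$$\mathbb E[G_n]-L_0\ \sim\ \mathbb E[L(\hat w_n)]-L_0\ \sim\ c\,n^{-\alpha}.$$

*The running example falls under (b), with $\alpha=8/9$.*

In these models, Bayes can improve on weight decay at leading order only when an optimum exists at finite weights.

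### 6.2 Deterministic labels

Suppose that each of finitely many inputs $x$ has positive probability and one correct label $y(x)$ out of finitely many. Let the logits $f_w(x)$ be tame, locally Lipschitz in $w$, and positively homogeneous of degree $k\ge1$ in $w$. A $k$-layer ReLU network without biases is an example. The maximum margin is
$$\gamma=\max_{|w|=1}\ \min_{x,\ y\ne y(x)}\big[f_w(x)_{y(x)}-f_w(x)_y\big].$$

**Proposition 3 (Margin law).** *If $\gamma>0$ and the prior is $\mathcal N(0,\tau^2I)$, then*
$$\mathbb E[G_n]\ \sim\ \mathbb E[L(\hat w_n)]\ \sim\ \frac{(\log n)^{2/k-1}}{k\,\tau^2\gamma^{2/k}\,n}.$$

Thus $\lambda=\infty$ for one layer, $\lambda=1/(2\tau^2\gamma)$ for two layers, and $\lambda=0$ for three or more. Weight decay matches Bayes in all three cases.

## 7 WHEN THE PRINCIPLE FAILS

**Without tameness.** Let a Bernoulli model have success probability $w\in(0,1)$ and prior density proportional to $2+\sin\log w$. Suppose that the truth never produces a success. Conditions (i) and (iii) hold, and the marginal likelihood $m_n$ satisfies
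$$m_n\ \propto\ \int_0^1(1-w)^n(2+\sin\log w)\,dw=\frac{2+\operatorname{Im}\big(\Gamma(1+i)\,n^{-i}\big)+o(1)}{n}.$$
The free energy $-\log m_n$ is $\log n+O(1)$. Yet $nG_n=n\log(m_n/m_{n+1})$ has no limit, because otherwise $m_{2n}/m_n$ would converge.

**With an attained optimum.** Weight decay need not match Bayes. Take a single input, the regression function $w^3$, the truth zero and a Gaussian prior, so that $\lambda=1/6$. Comparing $\hat w_n$ with $\bar y^{1/3}$ gives $n(\hat w_n^3-\bar y)^2\le|\bar y|^{2/3}/\tau^2$. The weight-decay coefficient is therefore $1/2$.

**Without the variance condition.** When distinct distributions tie for the optimum, the expansion acquires a new term even in compact analytic models (Nagayasu & Watanabe, 2020).

## 8 RELATED WORK

**Singular learning theory.** Watanabe (2009; 2018) proves (1) for compact analytic models and allows infinite-dimensional function spaces. Neither that theorem nor Theorem 1 contains the other. Nagayasu & Watanabe (2023) bound the free energy of deep ReLU networks. They deduce a generalization bound on the condition that an asymptotic expansion exists, and Theorem 1 supplies such expansions on finite input sets. Wang & Yang (2026) use SLT to obtain PAC-Bayes upper bounds, whereas our results are exact asymptotics.

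**Point estimates versus Bayes.** The passage to function space and the question behind Theorem 3 come from Anonymous (2026). Quantities like (4) go back to the index of resolvability of Barron & Cover (1991), which gives upper bounds on risk. Wei et al. (2019) show that weak weight decay selects maximum-margin homogeneous networks, and Lyu & Li (2020) connect gradient descent to the same margin problem. Proposition 3 adds the exact loss and its agreement with the Bayesian one.

**Integration in o-minimal structures.** Integrals of globally subanalytic functions have an exact description (Comte et al., 2000; Cluckers & Miller, 2011). That class excludes the unrestricted exponential. Karpinski & Macintyre (1997) approximate volumes definably up to an additive error, which does not control ratios of vanishing volumes. The core of our proof of Theorem 2 adapts the asymptotic integration argument of Rosenlicht (1983), from Hardy fields to cuts over an arbitrary field of parameters. Logical compactness then makes the result uniform.

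## 9 DISCUSSION

For tame models with a finite-dimensional function space, the two laws of SLT need neither analyticity nor compactness. The variance condition and a finite volume exponent suffice. When the exponent is infinite the learning curve remains regularly varying, and under the hypotheses of Theorem 3 a single weight vector attains it.

Three questions remain. The first concerns non-polynomial networks with continuous inputs and Gaussian priors, as used by Watanabe (2026). Theorem 2 still controls their population integrals when the input density is tame, but the data no longer reduce to finitely many statistics. The second is quantitative, since our compactness argument does not say how large $n$ must be. The third is algorithmic: Theorem 3 concerns a global minimizer, and we do not claim that gradient descent finds one.

# APPENDIX

## A PROOF OF TAME INTEGRATION (THEOREM 2)

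**Cited results.** We use monotonicity, $C^1$ cell decomposition and uniform finiteness in o-minimal structures (van den Dries, 1998). We also use the two results below. Every real number is named by a constant.

**(F1)** (van den Dries & Speissegger, 2000, Theorems A and B.) The real field with multisummable series, $\mathbb R_{\mathcal G}$, defines all restricted analytic functions. It is o-minimal and polynomially bounded, with field of exponents $\mathbb Q$. Its expansion $\mathbb R_{\mathcal G,\exp}$ is o-minimal. Every function definable in the expansion is given piecewise by finite compositions of $\mathbb R_{\mathcal G}$-definable functions, $\exp$ and $\log$.

The Gaussian distribution function is tame for the following reason. For $x\ge1$,
$$\int_x^\infty e^{-s^2}ds=\frac{e^{-x^2}}{2x}\,g(x^{-2}),\qquad g(t)=\int_0^\infty e^{-r}(1+tr)^{-1/2}dr .$$
The function $g$ is holomorphic on $|\arg t|<3\pi/4$ and satisfies $|g^{(j)}|\le C^{j+1}(j!)^2$ there. Its restriction to $[0,1]$ is thus one of the Gevrey functions definable in $\mathbb R_{\mathcal G}$.

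In an ordered field containing $\mathbb R$, write $a\preceq b$ if $|a|\le C|b|$ for some real $C$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $|a|<\epsilon|b|$ for every real $\epsilon>0$. The value group $\Gamma(\mathbb F)$ is $\mathbb F^\times$ modulo $\asymp$.

**(F2)** (Valuation inequality; van den Dries, 1997, Section 5.) Let $\mathbb F\subseteq\mathbb L$ be elementary extensions of $\mathbb R_{\mathcal G}$, where $\mathbb L$ is the $\mathbb R_{\mathcal G}$-definable closure of $\mathbb F$ and $r$ further elements. Then $\dim_{\mathbb Q}\Gamma(\mathbb L)/\Gamma(\mathbb F)\le r$.

**Setup.** Work in an elementary extension of $\mathbb R_{\mathcal G,\exp}$. Let $\mathbb F$ be an elementary substructure, so that $\mathbb R\subseteq\mathbb F$, and fix $s\notin\mathbb F$. An *interval at $s$* is an open interval that contains $s$ and has endpoints in $\mathbb F\cup\{\pm\infty\}$. By o-minimality, any $\mathbb F$-definable property of $s$ holds on some interval at $s$.

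Let $\mathbb F\langle s\rangle$ be the field of values $g(s)$, where $g$ is $\mathbb F$-definable. Such a $g$ is $C^1$ on an interval at $s$, and two such functions that agree at $s$ agree on an interval at $s$. Hence $\partial(g(s))=g'(s)$ is a well-defined derivation, whose constants are $\mathbb F$.

Put $f^\dagger=\partial f/f$. Call $f\ne0$ **new** if no $c\in\mathbb F$ satisfies $f\asymp c$. A new element has $f^\dagger\ne0$.

**Lemma 1.** *If $a,f\in\mathbb F\langle s\rangle$, $a\preceq1$ and $f$ is new, then $\partial a\prec f^\dagger$.*

*Proof.* Otherwise $|\partial a|\ge\epsilon|f^\dagger|>0$ and $|a|\le C$, for real $\epsilon,C>0$. View $a$ and $f$ as functions. On some interval at $s$ they are $C^1$, the functions $f$ and $a'$ have constant signs, and both inequalities hold. Choose $s_0\in\mathbb F$ in that interval. The mean value theorem gives
$$\epsilon\,\big|\log|f(s)|-\log|f(s_0)|\big|\le|a(s)-a(s_0)|\le2C .$$
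Hence $f(s)\asymp f(s_0)\in\mathbb F$, a contradiction. $\square$

**Lemma 2 (Asymptotic antiderivatives).** *For every nonzero $h\in\mathbb F\langle s\rangle$ there is $G\in\mathbb F\langle s\rangle$ with $\partial G-h\prec h$.*

*Proof.* **Step 1: a differential field of finite rank.** By (F1) there are elements $s=s_1,s_2,\dots,s_r$ with the following property. Let $\mathbb L_j$ be the $\mathbb R_{\mathcal G}$-definable closure of $\mathbb F\cup\{s_1,\dots,s_j\}$. Then $s_{j+1}$ is the exponential or logarithm of an element of $\mathbb L_j$, and $h\in\mathbb L:=\mathbb L_r$.

We claim that $\partial\mathbb L\subseteq\mathbb L$. On each cell of a suitable decomposition, an $\mathbb R_{\mathcal G}$-definable function agrees with an $\mathbb R_{\mathcal G}$-definable $C^1$ function on an open neighborhood of the cell. An $\mathbb F$-definable curve stays in a single cell on an interval at $s$. The chain rule therefore gives $\partial\mathbb L_j\subseteq\mathbb L_j$ whenever $\partial s_1,\dots,\partial s_j\in\mathbb L_j$. The claim follows by induction, since $\partial s=1$, $\partial e^a=e^a\partial a$ and $\partial\log a=a^\dagger$.

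**Step 2: finitely many rates.** As $f$ ranges over the new elements of $\mathbb L$, the elements $f^\dagger$ fall into at most $r$ classes under $\asymp$. Indeed, suppose that $f_1,\dots,f_{r+1}$ are new and $f_1^\dagger\succ\dots\succ f_{r+1}^\dagger$. By (F2) there are integers $n_i$, not all zero, with
$$\prod_if_i^{n_i}=ca,\qquad c\in\mathbb F^\times,\quad a\asymp1 .$$
Then $\sum_in_if_i^\dagger=\partial a/a$. If $j$ is the first index with $n_j\neq0$, the left side is $\asymp f_j^\dagger$. By Lemma 1 the right side is $\prec f_j^\dagger$, a contradiction.

**Step 3: the antiderivative.** Since $\mathbb R\subseteq\mathbb F$, a nonzero element that is not new has the form $c(1+\delta)$, with $c\in\mathbb F$ and $\delta\prec1$. If $\mathbb L$ has no new element, write $h=c(1+\delta)$ and take $G=cs$.

Otherwise, use Step 2 to choose a new $f\in\mathbb L$ with $f^\dagger$ minimal under $\preceq$. Put $g=h/f^\dagger\in\mathbb L$. If $g$ is not new, write $g=c(1+\delta)$ and take $G=c\log|f|$. If $g$ is new, then $a=f^\dagger/g^\dagger\preceq1$ by minimality, and we take $G=ga$. This gives
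$$\partial G=g\,g^\dagger a+g\,\partial a=h\Big(1+\frac{\partial a}{f^\dagger}\Big),$$
and Lemma 1 finishes the proof. $\square$

**Proof of Theorem 2.** By Tonelli's theorem and induction, with a smaller $\eta$ at each stage, it suffices to integrate over one variable $s$. We may take $h$ finite. Indeed, if $\{s:h(t,s)=\infty\}$ contains an interval we set $J(t)=\infty$, and otherwise that set is finite and can be ignored.

Call a tame function $G$ *good at $(t,s)$* if $G(t,\cdot)$ is $C^1$ near $s$ and $|\partial_sG(t,s)-h(t,s)|\le\eta h(t,s)$. Consider the following first-order conditions on $(t,s)$:

- $s\ne c(t)$, for every tame function $c$;
- $G$ is not good at $(t,s)$, for every tame function $G$.

No point of any elementary extension satisfies them all. To see this, take $\mathbb F$ to be the definable closure of $t$, which is an elementary substructure. The first family says that $s\notin\mathbb F$. Lemma 2 then supplies a good $G$, and $G=0$ serves if $h(t,s)=0$.

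By the compactness theorem, finitely many of the conditions are already inconsistent. So there are tame functions $G_1,\dots,G_N$ such that, for every real $t$ and all but finitely many real $s$, some $G_j$ is good at $(t,s)$.

Assign each such $s$ to the least good index. By cell decomposition, this cuts the line into a bounded number of points and open intervals, with endpoints and indices tame in $t$. On an interval $(a,b)$ with index $j$,
$$(1-\eta)\int_a^bh\,ds\ \le\ G_j(t,b-)-G_j(t,a+)\ \le\ (1+\eta)\int_a^bh\,ds .$$
The sum of these increments is the required function $J(t)$. $\square$

**Corollary 1.** *Let $F(t)$ be formed by products and quotients from nonnegative tame functions of $t\in\mathbb R$ and finite integrals as in Theorem 2, with positive denominators. Then $F(t)$ has a limit in $[0,\infty]$ as $t\to\infty$.*

*Proof.* For every $\eta\in(0,1)$, some tame function lies between $(1-\eta)F$ and $(1+\eta)F$, and it has a limit. Hence $(1-\eta)\limsup F\le(1+\eta)\liminf F$. Let $\eta\to0$. $\square$

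## B PROOF OF THE TAMENESS PRINCIPLE (THEOREM 1)

Constants $c,C>0$ may depend on the model, the prior and the truth. Let $e(z)$ be the vector formed by an orthonormal basis of the mean-zero part of $\operatorname{span}(1,\psi_1,\dots,\psi_m)\subseteq L^2(q)$. Write
$$\ell_w(z)-\ell_*(z)=K(w)+u(w)\cdot e(z).$$
The functions $K$ and $u$ are affine in $\Phi$, hence tame. By (iii), $|u|\le C(\sqrt K+K)$ almost surely under $\varphi$.

Set $\xi_n=n^{-1/2}\sum_ie(z_i)$. Then $\xi_n\Rightarrow\mathcal N(0,I)$, and each moment of $\xi_n$ is bounded in $n$. The posterior is $\Pi_{n,\xi_n}$, where
$$\Pi_{n,\xi}(dw)\ \propto\ \exp\big(-nK-\sqrt n\,\xi\cdot u\big)\,\varphi(dw).$$

**Step 1: the population curve.** By Corollary 1, $t\kappa(t)$ has a limit $\lambda\in[0,\infty]$. Integrating (2) gives $-\log Z(t)/\log t\to\lambda$. For $\eta\in(0,1)$,
$$e^{-1}\varphi\{K\le1/t\}\le Z(t)\le\varphi\{K\le t^{\eta-1}\}+e^{-t^\eta}.$$
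These bounds show that the volume exponent exists and equals $\lambda$.

The function $\kappa$ is nonincreasing because $\log Z$ is convex. It tends to zero because $Z(t)\ge e^{-t\epsilon}\varphi\{K\le\epsilon\}$ for every $\epsilon>0$.

Suppose that $Z(t)\to0$, as happens whenever $\lambda>0$. For $a>1$, Corollary 1 shows that $\kappa(at)/\kappa(t)$ converges. The limit is multiplicative and nonincreasing in $a$, so it equals $a^{-\alpha}$ for some $\alpha\in[0,\infty]$. If $\alpha>1$, then $\kappa$ is integrable at infinity, contradicting $Z(t)\to0$. Thus $\kappa$ is regularly varying with $\alpha\le1$.

Whether $\lambda$ is finite or infinite, we obtain
$$\kappa(n/2)\le C\big(\kappa(n)+1/n\big). \tag{5}$$

**Step 2: the noise.** Fix $\eta\in(0,1)$. For large $n$ and $|\xi|\le n^{1/4}$,
$$|\sqrt n\,\xi\cdot u|\le C|\xi|\sqrt{nK}+Cn^{3/4}K\le\eta nK+C|\xi|^2/\eta. \tag{6}$$
The event $E_n=\{|\xi_n|\le n^{1/4}\}$ fails with probability smaller than any power of $n$.

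Put $\rho(z)=1+|\ell_*(z)|+|e(z)|$, which has all moments. The marginal likelihood of $j$ observations lies between
$$\varphi\{K\le1\}\exp\Big(-C\sum_{i\le j}\rho(z_i)\Big)\qquad\text{and}\qquad e^{Bj}.$$
Since $p^*$ is a ratio of two marginal likelihoods, $G_n$ and $T_n$ have $L^2$ norms $O(n)$. So does the free energy
$$F_n=-\log\int e^{-nK-\sqrt n\,\xi_n\cdot u}\,d\varphi .$$
By Cauchy–Schwarz, the complement of $E_n$ contributes less than any power of $n$ to their expectations. We work on $E_n$ from now on.

**Step 3: expansion of the losses.** Let $|\xi|\le n^{1/4}$ and set
$$\sigma^2=\kappa(n)+(1+|\xi|^2)/n,$$
which tends to zero uniformly. Averages in this step are under $\Pi_{n,\xi}$. Using (6) with $\eta=1/4$, and then (5),
$$\langle e^{nK/4}\rangle\le e^{C|\xi|^2}\frac{Z(n/2)}{Z(5n/4)}\le e^{C|\xi|^2+n\kappa(n/2)}\le e^{Cn\sigma^2}. \tag{7}$$
Since $n\sigma^2\ge1$, Jensen's inequality gives the first bound below. The second follows from $(K+|u|)/\sigma\le C(1+K/\sigma^2)$:
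$$\langle e^{K/(4\sigma^2)}\rangle\le C,\qquad\langle e^{c_0(K+|u|)/\sigma}\rangle\le C. \tag{8}$$

Put $U=K+u\cdot e(z)$, so that $|U|\le\rho(z)(K+|u|)$. We claim that
$$-\log\langle e^{-U}\rangle=\langle U\rangle-\tfrac12\operatorname{Var}(U)+O\big(\sigma^3\rho(z)^4\big). \tag{9}$$
Suppose first that $\sigma\rho\le c_0/2$. On $[0,1]$, the third derivative of $\beta\mapsto\log\langle e^{-\beta U}\rangle$ has absolute value at most $8\langle|U|^3e^{|U|}\rangle e^{\langle|U|\rangle}$. This is $O(\sigma^3\rho^3)$ by (8), and Taylor's theorem gives (9).

Suppose instead that $\sigma\rho>c_0/2$. The left side of (9) lies between $-B-\ell_*(z)$ and $\langle U\rangle$. Each term is then $O(\rho+\sigma^2\rho^2)$, which is $O(\sigma^3\rho^4)$. This proves the claim.

By (8) we also have $\operatorname{Var}(U)=e(z)^\top\operatorname{Cov}(u)\,e(z)+O(\sigma^3\rho)$. At $\xi=\xi_n$, the left side of (9) equals $-\log p^*(y\mid x)-\ell_*(z)$. Averaging under $q$, and then over the sample, gives
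$$G_n-L_0=\langle K\rangle-\tfrac12\operatorname{tr}\operatorname{Cov}(u)+O(\sigma^3), \tag{10}$$
$$T_n-\frac1n\sum_i\ell_*(z_i)=\langle K\rangle+\frac{\xi_n\cdot\langle u\rangle}{\sqrt n}-\tfrac12\operatorname{tr}\big(\Sigma_n\operatorname{Cov}(u)\big)+O\Big(\frac{\sigma^3}n\sum_i\rho(z_i)^4\Big). \tag{11}$$
Here $\Sigma_n=n^{-1}\sum_ie(z_i)e(z_i)^\top$, which tends to $I$ in $L^2$.

**Step 4: the case $\lambda<\infty$.** Let $P_t$ be the law of $(\zeta,v)=(tK,\sqrt t\,u)$ under $e^{-tK}\varphi/Z(t)$. Then
$$\int e^{\zeta/2}\,dP_t=\frac{Z(t/2)}{Z(t)}\longrightarrow2^\lambda .$$
Also $|v|\le C(1+\zeta)$ for $t\ge1$, so the family is tight. At each fixed point, the distribution function of $P_t$ is a ratio of integrals of tame functions, and it converges by Corollary 1. Therefore $P_t$ converges weakly to a probability measure $P$.

Under $\Pi_{n,\xi}$, the law of $(\zeta,v)$ is $P_n$ tilted by $e^{-\xi\cdot v}$. For bounded $\xi$, (6) gives $|\xi\cdot v|\le\zeta/4+C$. Any polynomial in $(\zeta,v)$ times this tilt is thus uniformly integrable. Hence, along every convergent sequence of vectors $\xi$, the moments under $\Pi_{n,\xi}$ converge to those of the corresponding tilt of $P$. Denote the limiting average by $\langle\cdot\rangle_\xi$.

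By (10), with $\xi\sim\mathcal N(0,I)$,
$$n(G_n-L_0)\ \Rightarrow\ \langle\zeta\rangle_\xi-\tfrac12\operatorname{tr}\operatorname{Cov}_\xi(v).$$
On $E_n$ the left side is bounded in absolute value by $Cn\sigma^2\le C(1+|\xi_n|^2)$, which is uniformly integrable. So $n(\mathbb E[G_n]-L_0)$ has a finite limit $\lambda'$.

To identify it, use $\mathbb E[G_j]-L_0=\mathbb E[F_{j+1}-F_j]$. Summing over $j$ gives $\mathbb E[F_n]/\log n\to\lambda'$. On the other hand, (6) gives on $E_n$
$$-\log Z(3n/4)-C|\xi_n|^2\le F_n\le-\log Z(5n/4)+C|\xi_n|^2 .$$
Step 1 now shows that $\lambda'=\lambda$, which is the first law.

For the second law, subtract (11) from (10) and multiply by $n$. The remainders and the term containing $\Sigma_n-I$ vanish in $L^1$, by Cauchy–Schwarz. The same convergence and uniform integrability give
$$n\,\mathbb E[G_n-T_n]\ \longrightarrow\ -\mathbb E\big[\xi\cdot\langle v\rangle_\xi\big]=\mathbb E\big[\operatorname{tr}\operatorname{Cov}_\xi(v)\big]=:2\nu .$$
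The equality is Gaussian integration by parts. It is justified because (8) bounds the limiting moments polynomially in $\xi$. This proves (a).

**Step 5: the case $\lambda=\infty$.** We use the following stability property of concave functions.

**Lemma 3 (Stability of slopes).** *Let $H$ be concave, and suppose that for large $t$ its derivative $h$ exists, is positive, and is regularly varying. Let $\hat H_n$ be random concave functions on $[n/2,2n]$. Suppose that for every $\eta\in(0,1/4)$, with probability tending to one,*
$$H(t-\eta n)-\eta nh(n)\le\hat H_n(t)\le H(t+\eta n)+\eta nh(n)\qquad\text{for all }t\in[n/2,2n].$$
*Then any supergradient $\hat h_n$ of $\hat H_n$ at $n$ satisfies $\hat h_n/h(n)\to1$ in probability.*

*Proof.* For $2\eta<a<1/2$, concavity gives
$$\hat H_n(n+an)-\hat H_n(n)\le an\,\hat h_n\le\hat H_n(n)-\hat H_n(n-an).$$
Let $-\alpha$ be the index of $h$. With probability tending to one,
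$$\frac1a\Big(\int_{1+\eta}^{1+a-\eta}x^{-\alpha}dx-2\eta\Big)-o(1)\ \le\ \frac{\hat h_n}{h(n)}\ \le\ \frac1a\Big(\int_{1-a-\eta}^{1+\eta}x^{-\alpha}dx+2\eta\Big)+o(1).$$
Let $\eta\to0$ and then $a\to0$. $\square$

Put $r_n=n\kappa(n)$, which tends to infinity. Apply the lemma to
$$H=-\log Z,\qquad\hat H_n(t)=-\log\int e^{-tK-\sqrt n\,\xi_n\cdot u}\,d\varphi. \tag{12}$$
Its hypothesis follows from (6), because $|\xi_n|^2/r_n\to0$ in probability. We conclude that $\langle K\rangle/\kappa(n)\to1$ in probability.

It remains to show that the covariance in (10) is negligible. Define the convex functions
$$\Lambda_n(\xi)=r_n^{-1/2}\log\Big(\frac1{Z(n)}\int e^{-nK-\sqrt n\,\xi\cdot u}\,d\varphi\Big),$$
and put $\tilde u=-u/\sqrt{\kappa(n)}$. Then $\Lambda_n(0)=0$, and $\nabla\Lambda_n(\xi)$ is the mean of $\tilde u$ under $\Pi_{n,\xi}$. By (8), these gradients are bounded on compact sets, uniformly for large $n$. Every subsequence therefore has a further subsequence along which $\Lambda_n$ converges locally uniformly to a finite convex function $\Lambda$.

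Work along that subsequence. Suppose that $\xi^{(n)}\to\xi$, where $\Lambda$ is differentiable at $\xi$. For a unit vector $b$ and $\epsilon,\theta>0$, Markov's inequality gives
$$\Pi_{n,\xi^{(n)}}\big\{b\cdot(\tilde u-\nabla\Lambda(\xi))\ge\epsilon\big\}\le\exp\Big(\sqrt{r_n}\,\big[\Lambda_n(\xi^{(n)}+\theta b)-\Lambda_n(\xi^{(n)})-\theta\,b\cdot\nabla\Lambda(\xi)-\theta\epsilon\big]\Big).$$
For small fixed $\theta$ the bracket has a negative limit, so this probability tends to zero. Thus $\tilde u$ concentrates at a point, and the exponential moments (8) give $\operatorname{Cov}(\tilde u)\to0$.

A finite convex function is differentiable almost everywhere, and the limit of $\xi_n$ has a density. Skorokhod's representation therefore gives $\operatorname{tr}\operatorname{Cov}(u)/\kappa(n)\to0$ in probability along the subsequence, and hence along the whole sequence.

By (10), $(G_n-L_0)/\kappa(n)\to1$ in probability. On $E_n$ this ratio is bounded in absolute value by $C(1+|\xi_n|^2)$, so its expectation also tends to one. Together with Step 1, this proves (b). $\square$

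## C PROOF THAT WEIGHT DECAY MATCHES BAYES (THEOREM 3)

Since $\Phi$ is continuous and $\varphi>0$, the inequality $K\ge0$ and condition (iii) hold at every $w$. Write $Q(w)=|w|^2/(2\tau^2)$, and let $w_t$ attain the minimum in (4). The function $M$ is tame, concave and nondecreasing.

**Step 1: $-\log Z\sim M$.** For $\theta\in(0,1)$ we have $tK+Q\ge(1-\theta)M(t)+\theta Q$. Hence
$$-\log Z(t)\ge(1-\theta)M(t)-\tfrac d2\log(1/\theta). \tag{13}$$
For the reverse bound, note that $|w_t|^2\le2\tau^2M(t)\le Ct$.

In case (a), the Lipschitz bound gives $tK+Q\le M(t)+1$ on a ball of radius $t^{-C}$ about $w_t$. So $-\log Z(t)\le M(t)+C\log t$. The last term is negligible, since $-\log Z(t)/\log t\to\infty$.

In case (b), $K$ is continuous and strictly positive, so $M(t)\to\infty$. The loss at an input $x$ is
$$\log\Big(1+\sum_{y\ne y(x)}e^{f_w(x)_y-f_w(x)_{y(x)}}\Big).$$
Moving every logit by at most $\delta$ multiplies this by at most $e^{2\delta}$. Taking $\delta=1/M(t)$ gives $tK+Q\le M(t)+C$ on a ball of radius $M(t)^{-C}$ about $w_t$. So $-\log Z(t)\le M(t)+C\log M(t)$.

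In both cases $-\log Z(t)\sim M(t)\to\infty$.

**Step 2: $\kappa\sim M'$.** By Corollary 1, the ratio $\kappa/M'$ has a limit. By l'Hôpital's rule and Step 1, the limit is one. Step 1 of Appendix B shows that both functions are regularly varying with index at least $-1$. In particular $\kappa(n)\ge n^{-2}$ for large $n$.

**Step 3: the point estimate.** Let
$$\hat H_n(t)=\inf_w\big\{tK+\sqrt n\,\xi_n\cdot u+Q\big\}.$$
This function is concave, and $K(\hat w_n)$ is a supergradient at $t=n$. For each $\eta>0$, on $E_n$ and for large $n$,
$$|\sqrt n\,\xi_n\cdot u|\le\eta nK+\Delta_n. \tag{14}$$
In case (a), (6) lets us take $\Delta_n=C|\xi_n|^2/\eta$. In case (b) we can take $\Delta_n=0$. Indeed, there $\ell_*=0$ and $0\le\ell_w\le CK(w)$ on the support of $q$, so that $|u|\le CK$.

In both cases $\Delta_n/(n\kappa(n))\to0$ in probability. Lemma 3 with $H=M$ gives $K(\hat w_n)/M'(n)\to1$ in probability.

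For uniform integrability, take $\eta=1/4$ in (14). By concavity,
$$\frac n2K(\hat w_n)\le\hat H_n(n)-\hat H_n(n/2)\le M(5n/4)-M(n/4)+2\Delta_n. \tag{15}$$
Thus $K(\hat w_n)\le C\kappa(n)(1+|\xi_n|^2)$ on $E_n$.

Off $E_n$, comparison with the zero weight vector gives $Q(\hat w_n)\le C\sum_i\rho(z_i)$. Since $K$ has polynomial growth, this event contributes less than any power of $n$. Hence $\mathbb E[K(\hat w_n)]\sim M'(n)$.

**Step 4: the predictive distribution.** Case (a) follows from Theorem 1(b) and Step 2.

In case (b), apply Lemma 3 to (12), using (14) with $\Delta_n=0$. This gives $\langle K\rangle/\kappa(n)\to1$ in probability. The argument of (15), with $-\log Z$ in place of $M$, gives $\langle K\rangle\le C\kappa(n)$ on $E_n$. So $\mathbb E[\langle K\rangle\mathbf 1_{E_n}]\sim\kappa(n)$.

For $\ell\ge0$ we have $\langle\ell\rangle-\frac12\langle\ell^2\rangle\le-\log\langle e^{-\ell}\rangle\le\langle\ell\rangle$. Therefore
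$$\langle K\rangle-C\langle K^2\rangle\le G_n\le\langle K\rangle .$$
For each $\delta>0$, we have $\langle K^2\rangle\le\delta\langle K\rangle+\langle K^2\mathbf 1\{K>\delta\}\rangle$. By (7), the last term is exponentially small in $n$ on $E_n$. Letting $\delta\to0$ and using Step 2 of Appendix B gives $\mathbb E[G_n]\sim\kappa(n)$. $\square$

## D PROOFS OF THE PROPOSITIONS

### D.1 Admissible truths (Proposition 1)

**Case (a).** Put $U_w=\ell_w+\log q(y\mid x)$. Since $\mathbb E_qe^{-U_w}\le1$, the Kullback–Leibler divergence satisfies
$$\mathbb E_qU_w\ge\mathbb E_q\big[e^{-U_w}-1+U_w\big]\ge\tfrac13\,\mathbb E_q\min(U_w^2,|U_w|).$$
So $\ell_*=-\log q(y\mid x)$ is a limit in probability of functions $\ell_w$. A finite-dimensional space is closed under such limits, so $\ell_*$ lies in the span of the $\psi_j$. It follows that $L_0=\mathbb E_q\ell_*$ and $K(w)=\mathbb E_qU_w$.

Write $U_w=r\omega$ with $r\ge0$ and $\|\omega\|_{L^2(q)}=1$. Then
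$$\min(U_w^2,|U_w|)\ge\min(r^2,r)\,\min(\omega^2,|\omega|).$$
The expectation of the last factor is bounded below on the compact unit sphere of the span. Hence $K\ge c\min(r^2,r)$, which is (iii).

**Case (b).** We use the standard link between generic linear perturbations and quadratic growth; compare Bolte et al. (2011). Fix the support $A$ of $q$. Let $\mathcal M\subseteq[0,\infty)^A$ be the support of the law of $\ell_w|_A$ under the prior. The function
$$\Psi(a)=\min_{\ell\in\mathcal M}a\cdot\ell$$
is concave and positively homogeneous on $(0,\infty)^A$. By Alexandrov's theorem it has a second-order expansion at almost every point. By homogeneity, the same is true at almost every $q$ in the simplex.

Fix such a $q$ and a minimizer $\ell_*$, so that $\ell_*=\nabla\Psi(q)$. For some $r,C>0$, all $|h|\le r$ and all $\ell\in\mathcal M$,
$$(q+h)\cdot\ell\ge\Psi(q+h)\ge(q+h)\cdot\ell_*-C|h|^2 .$$
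Put $U=\ell-\ell_*$ and suppose $U\neq0$. Choose $h$ opposite to $U$, with length $\min(r,|U|/(2C))$. Then $q\cdot U\ge c\min(|U|,|U|^2)$, which is (iii). $\square$

### D.2 The dichotomy (Proposition 2)

These networks satisfy (i) and (ii) and are polynomially Lipschitz. If $K(w_0)=0$, then $K(w)\le C|w-w_0|$ near $w_0$. So $\lambda\le d$, and Theorem 1(a) applies.

Suppose that the infimum is not attained. Then $M(t)\to\infty$, since otherwise the minimizers would be bounded and would accumulate at a zero of $K$. Also $M(t)=o(t)$, since $\inf K=0$. For large $t$, the minimum in (4) may therefore be taken over $\{K\le1\}$.

This set, and the restriction of $K$ to it, are globally subanalytic. In the regression case $K$ is a polynomial. In the classification case, $K\le1$ and $q(y\mid x)>0$ force all logit differences to be bounded. On that region $K$ is a restricted analytic function of semialgebraic functions.

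Thus $M$ is globally subanalytic for large $t$. Such a function is asymptotic to $c_1t^\beta$ with $\beta\in\mathbb Q$ (van den Dries & Miller, 1996). Here $c_1>0$ and $0<\beta<1$. By (13), $\lambda=\infty$. The tame function $t^{1-\beta}M'(t)$ has a limit, which equals $c_1\beta$ by l'Hôpital's rule. Theorem 3 gives (b), with $\alpha=1-\beta$.

**The running example.** Condition (iii) holds by (3) and Proposition 1(a). We show that $\min_{|w|\le R}K(w)$ is of exact order $R^{-16}$.

For the upper bound, realize (3) with $a_1=-a_2=R$, $b_{1,2}=R(1,\pm h)$ and $h=1/(6R^4)$. Then $|w|=O(R)$ and $K=O(h^4)=O(R^{-16})$.

For the lower bound, let $|w|\le R$ and write the network as $(v_1^\top x)^3+(v_2^\top x)^3$, where $|v_j|\le R^{4/3}$. Put $D=\det(v_1,v_2)$. The Hessian determinant of this cubic is the quadratic form
$$36D^2\,(v_1^\top x)(v_2^\top x),$$
whose discriminant is $36^2D^6$. For the truth, the Hessian determinant is $-4x_1^2$, whose discriminant is zero.

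When $K$ is small, the coefficients of these two forms differ by $O(\sqrt K)$. Comparing their sizes gives $D^2|v_1||v_2|\ge c$. Comparing their discriminants gives $D^6\le C\sqrt K$. Together these yield $\sqrt K\ge cR^{-8}$.

So the infimum is not attained, and $M(t)$ is of order $\min_R(tR^{-16}+R^2)$. This is of order $t^{1/9}$, and hence $\alpha=8/9$. $\square$

### D.3 The margin law (Proposition 3)

On the sphere $|w|=R$, some logit gap is at most $\gamma R^k$. In the maximum-margin direction, every gap is at least $\gamma R^k$. Therefore $L_0=0$ and
$$c\,e^{-\gamma R^k}\le\min_{|w|=R}K(w)\le C\,e^{-\gamma R^k}.$$
Choosing $\gamma R^k=\log t$ gives $M(t)\le C+(\log t/\gamma)^{2/k}/(2\tau^2)$. If instead $\gamma R^k\le(1-\eta)\log t$, then $tK\ge ct^\eta$, so such radii are not optimal for large $t$. Hence
$$M(t)\sim\frac1{2\tau^2}\Big(\frac{\log t}\gamma\Big)^{2/k}.$$
Both sides are tame, so the ratio of their derivatives has a limit, and l'Hôpital's rule shows that it equals one. By homogeneity the logits are polynomially Lipschitz, and (iii) holds by Proposition 1(a). Theorem 3(b) completes the proof. $\square$
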